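\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\anc}{\beta_{\mathtt{anc}}}

\title{Optimal Local Coresets for Sparse Optimization\\ with Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em local coreset} approximates an empirical risk near the current iterate of an optimization algorithm. For general smooth losses, Huang et al.\ obtained local coresets whose size is logarithmic in the dimension $d$ when the hypothesis is sparse. However, their bounds need exact sparsity, use a Euclidean smoothness constant that can itself be of order $d$, and grow with the fourth power of the radius. In this paper, we determine how far these guarantees can be improved. Consider arbitrary non-negative losses that are $L$-smooth in the $\ell_1$ norm, and an $\ell_1$ ball of radius $R$ on which the risk is at least $m$. In high dimension, the optimal size of a local $\epsilon$-coreset is $\Theta(\kappa\log\kappa\cdot\log d/\epsilon^2)$, where $\kappa=LR^2/m\ge 2$. The lower bound holds for least squares and for arbitrary real weights. The optimal size for preserving every gradient coordinate within $\sigma$ is $\Theta((M^2+L^2R^2\log\frac{LR}{\sigma})\log d/\sigma^2)$, where $M$ bounds the gradient coordinates at the center. Both upper bounds follow from one information inequality for exchangeable samples, which needs neither convexity nor a linear model.
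\end{abstract}

\section{Introduction}

A {\em coreset} is a small weighted subset of a training set on which an algorithm can be run in place of the whole set. We study coresets for {\em Empirical Risk Minimization (ERM)}, where the $i$-th data item contributes a loss $f_i:\R^d\to[0,\infty)$ and the objective is
\[
F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta).
\]
For general losses, no small subset approximates $F$ everywhere. Huang, Huang, Liu, Freris and Ding~\cite{HHLFD} pointed out that gradient descent needs much less. Their {\em sequential coreset} is valid only in a ball of radius $R$ around an anchor, and it is rebuilt when the iterate leaves the ball. If the losses are $L$-smooth in the Euclidean norm, they achieve relative error $\epsilon$ with
\begin{equation}\label{eq-old}
\tilde O\left(\Big(\frac{H+MR+LR^2}{m}\Big)^2\cdot\frac{d}{\epsilon^2}\right)
\end{equation}
items. Here $H$ is the risk at the anchor, $M$ bounds the gradients there, and $m$ is the least risk in the ball. They also preserve each gradient coordinate within $\sigma$ using $\tilde O((M+LR)^2d/\sigma^2)$ items. For $k$-sparse hypotheses, the factor $d$ in both bounds becomes $k\log d$.

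The sparse guarantees have three limitations. First, the constant $L$ can hide the dimension: it equals $2d$ for least squares with features in $\{\pm1\}^d$. Second, methods such as Lasso control the $\ell_1$ norm of the iterates and not their support. Third, (\ref{eq-old}) grows as $R^4$, so a larger coreset saves few rebuilds. It is thus natural to measure both smoothness and radius in the $\ell_1$ norm, and to ask for the best possible size.

\subsection{Our Contributions}

We answer this question up to absolute constants, for the objective and for the gradient. Let $L$ and $R$ now refer to the $\ell_1$ norm, and let $\kappa=\max\{2,LR^2/m\}$. The upper bounds hold in every dimension. The lower bounds hold for small errors, once $d$ exceeds a fixed polynomial in the other parameters.
\begin{itemize}
\item The optimal size of a local $\epsilon$-coreset is
\[
\Theta\big(\kappa\log\kappa\cdot\log d/\epsilon^2\big)
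\]
(Theorems~\ref{thm-up} and~\ref{thm-low}). Importance sampling attains it for all smooth losses, convex or not. No choice of items and real weights does better, even for least squares.
\item The optimal size for gradient preservation is
\[
\Theta\Big(\big(M^2+L^2R^2\log\tfrac{LR}{\sigma}\big)\log d/\sigma^2\Big)
\]
(Theorems~\ref{thm-gup} and~\ref{thm-glow}). The factor $\log\frac{LR}{\sigma}$ does not occur for generalized linear models, but it is necessary in general.
\item In the original sparse Euclidean setting, the squared factor in (\ref{eq-old}) can be replaced by $1+LR^2/m$ up to logarithms, and by nothing smaller (Remark~\ref{rem-euc} and Theorem~\ref{thm-euc}).
\end{itemize}

A grid argument cannot give these bounds, since the $\ell_1$ ball has exponential covering numbers in its own norm. We instead regard $\beta$ as a distribution over the $2d$ vertices of the ball, and estimate the losses from $k$ random vertices. Describing these vertices costs $k\log(2d)$ bits, and paying this price at every scale $k$ loses a logarithm. Our main idea (Lemma~\ref{lem-key}) is that all scales share \textbf{one budget}:

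\smallskip
{\em The samples can carry much information about the losses only if that information also helps to predict the next sample. The entropy of the next sample can decrease by at most $\log(2d)$ in total.}

\subsection{Related Works}

\textbf{Coresets and uniform convergence.} Feldman~\cite{Fel} showed that uniform convergence needs $\Omega(d)$ samples for Lipschitz losses on the $\ell_1$ ball, and also for smooth losses on the Euclidean ball. So both the smoothness and the $\ell_1$ geometry matter here. For losses of linear predictors, there are relative error bounds~\cite{SST}, optimal sampling bounds under regularization~\cite{AMOP}, and gradient bounds based on contraction~\cite{FSS}. Those arguments use the linear predictor, which a general loss does not have.

\textbf{Restricted isometries.} Sampling losses of the form $\langle x_i,\beta\rangle^2$ on an $\ell_1$ ball underlies the restricted isometry property of bounded orthonormal systems, with $\kappa$ in the role of the sparsity. Building on~\cite{Bou,HR}, Brugiapaglia et al.~\cite{BDJR} proved a bound of order $\kappa\log^2(\kappa/\epsilon)\log d/\epsilon^2$. Recently, Burstein, Iosevich and Krause~\cite{BIK} used an entropic descent to obtain a single factor $\log\kappa$ at fixed $\epsilon$ for Fourier and Hadamard matrices. This is the closest result to Theorem~\ref{thm-up} that we know, and it concerns squares of linear measurements. We borrow from this line of work the partition of the items by magnitude. B\l asiok et al.~\cite{BLLMR} showed that a factor $\log\kappa$ is needed for randomly chosen Hadamard rows. Theorem~\ref{thm-low} applies to every selection rule and gives the dependence on $\epsilon$.

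\textbf{Maurey sampling and information.} Sampling vertices is Maurey's method~\cite{Pis}. Its bias for smooth functions, and the use of finite differences for their gradients, appear in~\cite{GGP}. Mutual information bounds and their chained and rate--distortion forms are developed in~\cite{XR,AAV,Liu}. The proof of Lemma~\ref{lem-key} combines a resampling step with two known ideas: the telescoping entropies of correlation rounding~\cite{RT}, and the absorption argument of van Handel's contraction principle~\cite{vH}.

\section{Preliminaries}

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

\begin{assumption}[$\ell_1$ Smoothness]\label{ass}
Each $f_i:\R^d\to[0,\infty)$ is differentiable, and
$\|\nabla f_i(\beta)-\nabla f_i(\beta')\|_\infty\le L\|\beta-\beta'\|_1$ for all $\beta,\beta'\in\R^d$.
\end{assumption}

From now on, ``$L$-smooth'' refers to this inequality. It follows from Euclidean smoothness with the same constant. For a $C^2$ function, it says that all Hessian entries lie in $[-L,L]$. If $f\ge0$ is $L$-smooth, then $0\le f(\beta-te_l)\le f(\beta)-t\,\partial_lf(\beta)+Lt^2/2$ for all $t$. Hence, as in~\cite{SST},
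\begin{equation}\label{eq-self}
\|\nabla f\|_\infty^2\le 2Lf,\quad\text{and $\sqrt f$ is $\sqrt{L/2}$-Lipschitz in the $\ell_1$ norm.}
\end{equation}
Let $\B(\anc,R)$ be the $\ell_1$ ball of radius $R$ around $\anc$, and write $\B=\B(0,1)$.

\begin{definition}[Local Coresets]\label{def}
Let $\Omega\subseteq\B(\anc,R)$ be a closed region containing $\anc$; by default it is the whole ball. For $W\in\R^n$, put $\tilde F=\frac1n\sum_iw_if_i$. We call $W$ a local $\epsilon$-coreset if $|\tilde F-F|\le\epsilon F$ on $\Omega$, and a $\sigma$-gradient coreset if $\|\nabla\tilde F-\nabla F\|_\infty\le\sigma$ on $\Omega$. Its size is $\|W\|_0$.
\end{definition}

We set $H=F(\anc)$, $m=\min_\Omega F$ and $M=\max_i\|\nabla f_i(\anc)\|_\infty$, and we assume $m>0$ when discussing relative error. In~\cite{HHLFD} the weighted sum is divided by $\sum_iw_i$ instead of $n$. Our lower bounds cover that convention by rescaling $W$, and our upper bounds hold under both.

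\textbf{Sampling vertices.} Let $D=\ln(2d)$. For each $\beta\in\B$, fix a distribution on $\{\pm e_1,\dots,\pm e_d\}$ with mean $\beta$. Let $J_1,J_2,\dots$ be independent samples from it, and put $\hat\beta_k=\frac1k\sum_{a\le k}J_a$.

\begin{lemma}\label{lem-maurey}
Let $f$ be $L$-smooth.
\begin{enumerate}
\item[(i)] If $v_1,\dots,v_k$ are independent centered vectors with $\|v_a\|_1\le2/k$, then $|\E f(x+\sum_av_a)-f(x)|\le2L/k$ for every $x$. In particular, $|\E f(\hat\beta_k)-f(\beta)|\le2L/k$.
\item[(ii)] If $f\ge0$ and $g=\sqrt f$, then $(\E|g(\hat\beta_k)-g(\beta)|^q)^{1/q}\le C\sqrt{qL/k}$ for all $q\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), add the vectors one at a time, as in~\cite{GGP}. Each linear Taylor term has mean zero, and each remainder is at most $2L/k^2$.

For (ii), changing one sample moves $g(\hat\beta_k)$ by at most $\sqrt{2L}/k$, by (\ref{eq-self}). McDiarmid's inequality gives the claim with $\E g(\hat\beta_k)$ in place of $g(\beta)$. This mean is within one standard deviation of $(\E f(\hat\beta_k))^{1/2}$, which is within $\sqrt{2L/k}$ of $g(\beta)$ by (i).
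\end{proof}

\textbf{Information.} We write $\Ent$ for entropy and $\I$ for mutual information, in nats. For a random vector $\xi\in\{\pm1\}^s$ with an {\em arbitrary} law, let $\K=s\ln2-\Ent(\xi)$. The Gibbs variational principle states that, for every function $\Phi$,
\begin{equation}\label{eq-gibbs}
\ln\E_{\mathrm{uniform}}\,e^{\Phi(\xi)}=\max_{\text{laws of }\xi}\big(\E\Phi(\xi)-\K\big).
\end{equation}
The next lemma is standard (cf.~\cite{XR}).

\begin{lemma}\label{lem-info}
Let $Z$ be finitely valued and jointly distributed with $\xi$, and let $a(Z)\in\R^s$. Then
$\E\langle\xi,a(Z)\rangle\le\big(2(\I(\xi;Z)+\K)\,\E\|a(Z)\|_2^2\big)^{1/2}$.
\end{lemma}
\begin{proof}
Apply (\ref{eq-gibbs}) to $\lambda\langle\xi,a(Z)\rangle$ conditionally on $Z$, and average. This gives
$\lambda\E\langle\xi,a(Z)\rangle\le\I(\xi;Z)+\K+\lambda^2\E\|a(Z)\|_2^2/2$. Now optimize over $\lambda>0$.
\end{proof}

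\section{Local $\epsilon$-Coreset Construction}

Algorithm~\ref{alg} reads only the losses at the anchor, as does the layered sampling of~\cite{HHLFD}. Its sampling distribution is the mixture used for lightweight coresets~\cite{BLK}. We analyze it in Section~\ref{sec-ana} and turn to gradients in Section~\ref{sec-grad}.

\begin{algorithm}[h]
\caption{Local $\epsilon$-Coreset on an $\ell_1$ Ball}\label{alg}
\textbf{Input:} the losses $f_1,\dots,f_n$, the anchor $\anc$, and a sample size $s$.
\begin{enumerate}
\item Compute $H$ and the probabilities $\pi_i=\frac1{2n}\big(1+f_i(\anc)/H\big)$.
\item Draw $i_1,\dots,i_s$ independently from $\pi$.
\item Starting from $W=0$, add $1/(s\pi_{i_a})$ to $w_{i_a}$ for each $a\le s$.
\end{enumerate}
\textbf{Output:} $W$.
\end{algorithm}

\subsection{Theoretical Analysis}\label{sec-ana}

\begin{theorem}\label{thm-up}
Suppose Assumption~\ref{ass} holds. Let $\kappa=\max\{2,LR^2/m\}$ and $\epsilon,\delta\in(0,1)$. If
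\[
s\ge C\,\kappa\ln\kappa\cdot\ln(2d/\delta)/\epsilon^2,
\]
then Algorithm~\ref{alg} returns a local $\epsilon$-coreset with probability at least $1-\delta$.
\end{theorem}

\begin{remark}\label{rem-euc}
The $k$-sparse points of a Euclidean ball of radius $R$ are within $\ell_1$ distance $2\sqrt{2k}R$ of each other. Take one of them as the anchor, and put $\kappa_2=2+LR^2/m$. For constant $\delta$, Theorem~\ref{thm-up} gives the size $O(\kappa_2k\log(\kappa_2k)\log(2d)/\epsilon^2)$ in the sparse setting of~\cite{HHLFD}.
\end{remark}

We start with the information inequality. Fix $q\ge2$, and for a random vector $Y\in\R^s$ let $\|Y\|_*=(\E\frac1s\sum_i|Y_i|^q)^{1/q}$. We abbreviate $(Y_0,\dots,Y_j)$ as $Y_{\le j}$.

\begin{lemma}\label{lem-key}
Let $\xi$ be finitely valued, and let $z=z(\xi)\in\R^s$. Given $\xi$, let $J_1,J_2,\dots$ be i.i.d.\ in a fixed set of $2d$ elements. Suppose that for every $k\ge1$ some map $\hat z_k$ satisfies
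$\|\hat z_k(J_1,\dots,J_k)-z\|_*\le\sqrt{\Lambda/k}$.
Put $r_j=2^{-j}\sqrt\Lambda$. Then there are finitely valued random vectors $Y_0,Y_1,\dots$, independent of the samples given $\xi$, such that
\[
\|Y_j-z\|_*\le r_j\quad\text{for all }j,\qquad\text{and}\qquad\sum_{j\ge0}4^{-j}\,\I(\xi;Y_{\le j})\le CD.
\]
\end{lemma}

The obvious choice, $\hat z_{4^j}$ on fresh samples, bounds each term of the sum by $CD$. The lemma gives this bound for the whole sum.

\begin{proof}
Let $\mathcal R_j$ be the infimum of $\I(\xi;Y)$ over finitely valued $Y$ with $\|Y-z\|_*\le r_j$. Since $\mathcal R_j\le\Ent(\xi)$, the sum $\Gamma=\sum_{j\ge0}4^{-j}\mathcal R_j$ is finite. Choose feasible vectors $Y_j$ with $\I(\xi;Y_j)\le\mathcal R_j+D$, independent of each other and of the samples given $\xi$. Put $I_j=\I(\xi;Y_{\le j})$. Conditional independence gives $I_j\le\sum_{a\le j}(\mathcal R_a+D)$, so
\begin{equation}\label{eq-gamma}
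\Gamma':=\sum_{j\ge0}4^{-j}I_j\le\tfrac43\Gamma+2D.
\end{equation}

{\em Resampling.} Let $X_j=(J_1,\dots,J_{4^j})$. For $j\ge2$, draw $X'$ from the conditional law of $X_j$ given $Y_j$, using fresh randomness. The pairs $(X',Y_j)$ and $(X_j,Y_j)$ have the same law. Hence
\[
\|\hat z_{4^j}(X')-z\|_*\le\|\hat z_{4^j}(X_j)-Y_j\|_*+\|Y_j-z\|_*\le3r_j\le r_{j-2}.
\]
By data processing, $\mathcal R_{j-2}\le\I(\xi;X')\le\I(Y_j;X')=\I(Y_j;X_j)$. Data processing also gives $\I(Y_{\le j-3};X_j)\le I_{j-3}$, where tuples with a negative index are empty and $I_{-1}=0$. By the chain rule,
\begin{equation}\label{eq-resample}
\mathcal R_{j-2}\le\I(Y_{\le j};X_j)\le I_{j-3}+\I(Y_{\le j};X_j\mid Y_{\le j-3}).
\end{equation}

{\em Telescoping.} Let $J$ be one more sample, and define $U_j=\Ent(J\mid X_j,Y_{\le j})$ for $j\in\mathbb Z$. This sequence is non-increasing and lies in $[0,D]$. By the chain rule and exchangeability, the last term of (\ref{eq-resample}) equals
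\[
\sum_{t=1}^{4^j}\big[\Ent(J\mid J_{<t},Y_{\le j-3})-\Ent(J\mid J_{<t},Y_{\le j})\big].
\]
If $4^{a-1}<t\le4^a$ with $0\le a\le j$, the first entropy is at most $U_{a-3}$ and the second is at least $U_j$. Therefore
\[
\mathcal R_{j-2}\le I_{j-3}+\sum_{a=0}^j4^a(U_{a-3}-U_j).
\]
Multiply by $4^{2-j}$, sum over $j\ge2$, and write $b=j-a$. Since $\sum_j(U_{j-b-3}-U_j)\le(b+3)D$, we obtain
\[
\Gamma\le\tfrac14\Gamma'+16D\sum_{b\ge0}4^{-b}(b+3)\le\tfrac13\Gamma+CD.
\]
As $\Gamma$ is finite, $\Gamma\le CD$. The lemma now follows from (\ref{eq-gamma}).
\end{proof}

We will use the vectors $Y_j$ to find the order of magnitude of each loss. The next lemma controls the finer variation. It couples consecutive sample sizes as in multilevel Monte Carlo~\cite{BG}.

\begin{lemma}\label{lem-refine}
Let $\xi\in\{\pm1\}^s$ have any law, let $\beta=\beta(\xi)\in\B$, and let $Z$ be finitely valued. Given $(\xi,Z)$, sample the vertices $J_a$ from $\beta$. Suppose $Z$ determines a set $S\subseteq[s]$ and $A$-smooth functions $\phi_1,\dots,\phi_s$, with $\phi_i\equiv0$ for $i\notin S$. Then for every integer $k\ge1$,
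\[
\E\sum_i\xi_i\phi_i(\beta)\le C\sqrt{kD+\I(\xi;Z)+\K}\,\Big[\Big(\E\sum_i\phi_i(\hat\beta_k)^2\Big)^{1/2}+\frac Ak\sqrt{\E|S|}\Big].
\]
\end{lemma}
\begin{proof}
For every $t$ we have $\I(\xi;Z,J_1,\dots,J_t)\le\I(\xi;Z)+tD$. So Lemma~\ref{lem-info} bounds $\E\sum_i\xi_i\phi_i(\hat\beta_k)$ by the first term.

For $t=k,2k,4k,\dots$, take independent uniform signs $\tau_a$ and define
\[
\Delta_i=\phi_i(\hat\beta_{2t})-\E_\tau\,\phi_i\Big(\hat\beta_{2t}+\frac1{2t}\sum_{a\le t}\tau_a(J_a-J_{t+a})\Big).
\]
The vector $\Delta$ is a function of $(Z,J_1,\dots,J_{2t})$ and is supported on $S$. By Lemma~\ref{lem-maurey}(i), $|\Delta_i|\le2A/t$. The argument of the second $\phi_i$ averages one sample from each pair $\{J_a,J_{t+a}\}$, so given $(\xi,Z)$ it has the law of $\hat\beta_t$. Lemma~\ref{lem-info} yields
\[
\E\sum_i\xi_i\big(\phi_i(\hat\beta_{2t})-\phi_i(\hat\beta_t)\big)=\E\langle\xi,\Delta\rangle\le\frac{2A}t\sqrt{2\big(2tD+\I(\xi;Z)+\K\big)\E|S|}.
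\]
These bounds decrease geometrically. Summing them proves the lemma, because $\E[\phi_i(\hat\beta_t)\mid\xi,Z]\to\phi_i(\beta)$.
\end{proof}

\begin{lemma}\label{lem-main}
Let $A\ge2$, and let $\phi_1,\dots,\phi_s$ be fixed non-negative $A$-smooth functions that are at most $A$ on $\B$. For any law of $\xi$ and any map $\beta=\beta(\xi)\in\B$,
\[
\E\sum_i\xi_i\phi_i(\beta)\le C\sqrt{V\cdot A\ln A\cdot(D+\K)},\qquad\text{where }V=s+\E\sum_i\phi_i(\beta).
\]
\end{lemma}
\begin{proof}
Put $z_i=\phi_i(\beta)^{1/2}$ and $q=3\log_2A$. By Lemma~\ref{lem-maurey}(ii), the estimates $\hat z_{k,i}=\phi_i(\hat\beta_k)^{1/2}$ meet the condition of Lemma~\ref{lem-key} with $\Lambda=CA\ln A\ge A$. Take the resulting $Y_j$ and $r_j$, and write $I_j=\I(\xi;Y_{\le j})$. Let $T$ be the first index with $r_T\le1$. Then $\Lambda\le4^T\le4\Lambda$ and $T=O(\ln A)$.

{\em Layers.} Put $i$ in the layer $S_j$, where $j$ is the least index below $T$ with $Y_{j,i}\ge3r_j$, or $j=T$ if there is none. The set $S_j$ is determined by $Y_{\le j}$. Call $i$ {\em bad} if $|Y_{j,i}-z_i|>2r_j$ for some $j\le T$, or if $|\hat z_{4^T,i}-z_i|>2r_T$. Otherwise call it {\em good}. By Markov's inequality, the expected number of bad indices is at most $(T+2)2^{-q}s\le Cs/A^2$.

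A good $i\in S_j$ satisfies $z_i\le10r_j$. For $j\ge1$ this follows from $Y_{j-1,i}<3r_{j-1}$, and for $j=0$ from $z_i\le\sqrt A\le r_0$. If $j<T$, it also satisfies $z_i\ge r_j$. Hence
\begin{equation}\label{eq-layers}
\sum_{j\le T}r_j^2\,\E|S_j|\le\E\sum_iz_i^2+s+\Lambda\cdot Cs/A^2\le CV.
\end{equation}

{\em Truncation.} Fix a $C^2$ function $\theta:[0,\infty)\to[0,2]$ with $\theta(x)\le x$, which is the identity on $[0,1]$ and constant on $[2,\infty)$. For every $h>0$, the function $h\theta(\phi_i/h)$ is $CA$-smooth. Indeed, its gradient is $\theta'(\phi_i/h)\nabla\phi_i$. Along an $\ell_1$ unit direction, this gradient changes in the $\ell_\infty$ norm at a rate of at most
\[
|\theta'(\phi_i/h)|\,A+|\theta''(\phi_i/h)|\cdot\|\nabla\phi_i\|_\infty^2/h\le CA,
\]
by (\ref{eq-self}) and since $\theta''$ vanishes beyond $2$. For $i\in S_j$, let $h_j=(12r_j)^2$ and split $\phi_i=\phi_i^\flat+\phi_i^\sharp$, where $\phi_i^\flat=h_j\theta(\phi_i/h_j)$.

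{\em The truncated parts.} Apply Lemma~\ref{lem-refine} with $Z=Y_{\le j}$, $S=S_j$ and $k_j=\lceil A/r_j^2\rceil$. We get
\[
\E\sum_{i\in S_j}\xi_i\phi_i^\flat(\beta)\le Cr_j^2\sqrt{\E|S_j|}\,\sqrt{k_jD+I_j+\K}.
\]
By the Cauchy--Schwarz inequality and (\ref{eq-layers}), the sum over $j\le T$ is at most
\[
C\sqrt V\Big(\sum_{j\le T}r_j^2(k_jD+I_j+\K)\Big)^{1/2}\le C\sqrt{V\Lambda(D+\K)}.
\]
Here we used $\sum_jr_j^2\le2\Lambda$, $\sum_jr_j^2k_j\le A(T+1)+2\Lambda$, and the bound $\sum_jr_j^2I_j\le C\Lambda D$ of Lemma~\ref{lem-key}.

{\em The remainders.} The functions $\phi_i^\sharp$ are determined by $Y_{\le T}$, are $CA$-smooth, and take values in $[0,A]$ on $\B$. Let $k=4^T$. A good $i\in S_j$ has $\hat z_{k,i}\le12r_j$, so $\phi_i^\sharp(\hat\beta_k)=0$. Thus $\E\sum_i\phi_i^\sharp(\hat\beta_k)^2\le Cs$. Moreover $I_T\le C4^TD$ and $A\le k\le4\Lambda$. Lemma~\ref{lem-refine} with $S=[s]$ gives $\E\sum_i\xi_i\phi_i^\sharp(\beta)\le C\sqrt{s(\Lambda D+\K)}$. Adding the two parts completes the proof.
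\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-up}]
Rescale so that $\anc=0$ and $R=m=1$; then $L\le\kappa$. The functions $\phi_a=f_{i_a}/(n\pi_{i_a})$ are i.i.d., their mean is $F$, and their average is $\tilde F$. Each is $2\kappa$-smooth and has $\phi_a(0)\le2H$. By (\ref{eq-self}), $\sqrt H\le1+\sqrt{\kappa/2}\le\sqrt{2\kappa}$, and then $\sqrt{\phi_a}\le3\sqrt\kappa$ on $\B$. So Lemma~\ref{lem-main} applies to every outcome of the sample, with $A=9\kappa$.

Let $\eta=\epsilon/6$. For a fixed sample, define
\[
\Phi(\xi)=\max_{\beta\in\B}\sum_a\big[\xi_a\phi_a(\beta)-\eta(1+\phi_a(\beta))\big].
\]
Take $\beta(\xi)$ to be a maximizer. Lemma~\ref{lem-main} and the AM--GM inequality give $\E\Phi\le(D+\K)/\lambda$ for every law of $\xi$, where $\lambda=c\eta/(\kappa\ln\kappa)$. By (\ref{eq-gibbs}), $\E e^{\lambda\Phi}\le2d$ for uniform signs.

We finish by offset symmetrization~\cite{LRS}. For either choice of sign, let
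\[
\Psi=s\cdot\max_{\B}\big[\pm(\tilde F-F)-\eta(2+\tilde F+F)\big].
\]
Use Jensen's inequality to replace $F$ by the average of an independent sample $\phi'_1,\dots,\phi'_s$, and then swap each $\phi_a$ with $\phi_a'$ at random. With $\Phi'$ defined from the second sample, this gives
\[
\E e^{\lambda\Psi/2}\le\E e^{\lambda(\Phi(\xi)+\Phi'(-\xi))/2}\le2d,
\]
where the last step is the Cauchy--Schwarz inequality. So $\Pr[\Psi>\eta s]\le2de^{-\lambda\eta s/2}\le\delta/2$. Outside these two events, $|\tilde F-F|\le\eta(3+\tilde F+F)$ on $\B$. Since $F\ge1$ on $\Omega$, we conclude that $|\tilde F-F|\le\frac{5\eta}{1-\eta}F\le\epsilon F$ there.
\end{proof}

The quantity $\frac1n\sum_iw_i$ is an average of $s$ independent variables in $[0,2]$ with mean $1$. By Hoeffding's inequality, normalizing by $\sum_iw_i$ changes $\epsilon$ and $\delta$ only by constant factors.

\subsection{Gradient Preservation}\label{sec-grad}

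A partial derivative of $f_i$ is only Lipschitz, and general Lipschitz functions on $\B$ need $\Omega(d)$ samples~\cite{Fel}. However, a partial derivative can still be estimated from few vertices, and Lemma~\ref{lem-key} requires nothing else.

\begin{theorem}\label{thm-gup}
Suppose Assumption~\ref{ass} holds, and let $0<\sigma\le LR/2$ and $\delta\in(0,1)$. Draw
\[
s\ge C\Big(M^2+L^2R^2\ln\frac{LR}\sigma\Big)\frac{\ln(2d/\delta)}{\sigma^2}
\]
items uniformly and independently, and give each draw the weight $n/s$. The result is a $\sigma$-gradient coreset with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Rescale so that $\anc=0$ and $L=R=1$. By Hoeffding's inequality, $\|\nabla\tilde F(0)-\nabla F(0)\|_\infty\le\sigma/2$ with probability at least $1-\delta/2$. Fix a coordinate $l$ and the sample, and put $\psi_a(\beta)=\partial_lf_{i_a}(\beta)-\partial_lf_{i_a}(0)$. Note that $|\psi_a|\le1$ on $\B$.

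Let $\xi$ have any law, let $\beta(\xi)\in\B$ maximize $\sum_a\xi_a\psi_a(\beta)$, and put $z_a=\psi_a(\beta(\xi))$. For $u=k^{-1/2}$, the quotient
\[
Q_a(x)=\big(f_{i_a}(x+ue_l)-f_{i_a}(x)\big)/u
\]
is $1$-Lipschitz, is $(2/u)$-smooth, and is within $u$ of $\partial_lf_{i_a}(x)$. By Lemma~\ref{lem-maurey}(i), the estimate $Q_a(\hat\beta_k)-\partial_lf_{i_a}(0)$ of $z_a$ has bias at most $u+4/(uk)=5/\sqrt k$. By bounded differences, its variance is at most $C/k$. So Lemma~\ref{lem-key} applies with $q=2$ and an absolute constant $\Lambda\ge1$.

Let $T=O(\ln(1/\sigma))$ be the first index with $r_T\le\sigma/16$, and set $Y_{-1}=0$. Then $\|Y_j-Y_{j-1}\|_*\le3r_j$ for all $j\ge0$. We apply Lemma~\ref{lem-info} to each increment, followed by the Cauchy--Schwarz inequality and Lemma~\ref{lem-key}:
\begin{align*}
\E\langle\xi,z\rangle&\le sr_T+\sum_{j=0}^T3r_j\sqrt{2s\big(\I(\xi;Y_{\le j})+\K\big)}\\
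&\le\frac{s\sigma}{16}+C\sqrt{s(T+1)(D+\K)}\;\le\;\frac{s\sigma}8+\frac{D+\K}\lambda,
\end{align*}
where $\lambda=c\sigma/(T+1)$. By (\ref{eq-gibbs}), the function $\Phi=\max_\B\sum_a\xi_a\psi_a-s\sigma/8$ satisfies $\E e^{\lambda\Phi}\le2d$ for uniform signs. The same symmetrization as before gives
\[
\Pr\Big[\max_\B\Big|\frac1s\sum_a\psi_a-\E\psi_1\Big|>\frac\sigma2\Big]\le4de^{-\lambda s\sigma/8}\le\frac\delta{2d}.
\]
A union bound over $l$ completes the proof.
\end{proof}

\section{Lower Bounds}

For a weight vector $W$, we write $u_i=w_i-1$ and $u(S)=\sum_{i\in S}u_i$. Every discarded item has $u_i=-1$. Call a vector {\em half-empty} if at least half of its coordinates equal $-1$; the other coordinates may be any real numbers.

A sum of $N$ uniform signs is at least $x$ with probability at least $ce^{-Cx^2/N}$, for $0\le x\le N/2$. Let $u\in\R^B$ be half-empty and let $\tau\in\{\pm1\}^B$ be uniform. Apply this estimate to the coordinates equal to $-1$, and note that the rest of $\langle\tau,u\rangle$ is independent and symmetric. For an absolute constant $c_0>0$, we get
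\begin{equation}\label{eq-anti}
\Pr\big[\langle\tau,u\rangle\ge c_0\sqrt{bB}\,\big]\ge c_0e^{-b}\qquad(0\le b\le B).
\end{equation}
The following standard argument makes such estimates uniform over the weights.

\begin{lemma}\label{lem-net}
(i) Suppose a random trial specifies $Q$ affine inequalities in $u\in\R^n$, and its success for $u$ depends only on which of them hold. If it succeeds with probability at least $1/2$ for each $u$ in a set $\mathcal U$, then some list of $O(n\ln(2Q))$ trials contains a success for every $u\in\mathcal U$.

(ii) If $n\ge C$ and $3\ln n\le b\le n$, there is a list of at most $e^{2b}$ sign vectors such that every half-empty $u\in\R^n$ has $\langle\tau,u\rangle\ge c_0\sqrt{bn}$ for some $\tau$ in the list.
\end{lemma}
\begin{proof}
On $v\ge n$ trials, the inequalities have at most $(evQ/n)^n$ truth patterns. So the sets of successful trials form a family of VC dimension $O(n\ln(2Q))$. The net theorem~\cite{HW} says that, in a family of VC dimension $v_0$, all sets of measure at least $1/2$ can be hit by $O(v_0+1)$ points. This proves (i).

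For (ii), let a trial consist of $\lceil e^b/c_0\rceil$ independent sign vectors, and use (\ref{eq-anti}). The resulting list has $O(nbe^b)\le e^{2b}$ vectors.
\end{proof}

\subsection{Objective Values}

\begin{theorem}\label{thm-low}
Let $\kappa\ge2$, $0<\epsilon\le c$ and $d\ge(\kappa/\epsilon)^C$. There is a least squares instance with features in $\{-1,0,1\}^d$ and $LR^2/m=\kappa$ for which every local $\epsilon$-coreset has size $\Omega(\kappa\ln\kappa\cdot\ln d/\epsilon^2)$.
\end{theorem}

Among $\kappa$ groups of items, one has an error of about $\sqrt{\ln\kappa}$ standard deviations. We design the features so that a single hypothesis can select $\Theta(\ln d)$ such groups at once.

\begin{proof}
Set $t=\lfloor\frac14\log_2d\rfloor$, $C_1=\lceil16/c_0\rceil$, $G=C_1t\lceil\kappa\rceil$ and $B=\lfloor c_1\ln\kappa/\epsilon^2\rfloor$, where $c_1$ is a small constant fixed at the end. Split $n=GB$ indices into $G$ groups of size $B$, and let $g(i)$ be the group of $i$. For suitable constants in the statement, $B\ge\ln\kappa$, $n\le d^{1/10}$, and $d$ is large.

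{\em Test sets.} Suppose at most $n/4$ of the $n$ weights are non-zero. Then $u$ is half-empty on at least $G/2$ groups. Let $\tau\in\{\pm1\}^n$ be uniform. By (\ref{eq-anti}), each such group $g$ satisfies
\[
\sum_{i:\,g(i)=g}\tau_iu_i\ge c_0\sqrt{B\ln\kappa}
\]
with probability at least $c_0/\kappa$, independently of the others. The expected number of these groups is at least $8t$. By Chebyshev's inequality, there are at least $t$ of them with probability at least $1/2$. Lemma~\ref{lem-net}(i) gives a fixed list $\mathcal T$ of $O(n\ln G)$ sign vectors that works for all such $u$.

A {\em test set} is a set $S=\{i:g(i)\in Q,\ \tau_i=\varsigma\}$, where $Q$ is a set of $t$ groups, $\tau\in\mathcal T$ and $\varsigma\in\{\pm1\}$. It has at most $tB$ elements. Comparing the two values of $\varsigma$, we see that every $u$ as above has a test set with
\begin{equation}\label{eq-test}
|u(S)|\ge\tfrac12c_0t\sqrt{B\ln\kappa}.
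\end{equation}

{\em Features.} We need a list $\mathcal A$ of $\lceil\sqrt d\rceil$ vectors in $\{\pm1\}^G$ with the following property: for every $t$-set $Q$, some members are identically $1$ on $Q$, and their average lies in $[-1/n,1/n]$ at each coordinate outside $Q$. A random list works. For a fixed $Q$, there are at least $d^{1/4}/2$ such members, except with probability $e^{-d^{1/4}/8}$. Given this, Hoeffding's inequality bounds the failure probability by $2Ge^{-d^{1/4}/(4n^2)}$. Since $n\le d^{1/10}$, a union bound over the at most $G^t\le e^{\ln^2d}$ sets $Q$ succeeds.

Define $X\in\{-1,0,1\}^{n\times d}$ by its columns. For each $a\in\mathcal A$, $\tau\in\mathcal T$ and $\varsigma\in\{\pm1\}$, take the column $(a_{g(i)}\mathbf 1[\tau_i=\varsigma])_{i\le n}$. Add the $n$ unit vectors. These are fewer than $d$ columns, and we pad with zeros.

Consider the test set $S$ given by $(Q,\tau,\varsigma)$. Average the columns $(a,\tau,\varsigma)$ for which $a$ is $1$ on $Q$. The result differs from $\mathbf 1_S$ by at most $1$ in the $\ell_1$ norm, and the unit columns can cancel the difference. Hence $\mathbf 1_S=X\gamma_S$ for some $\gamma_S$ with $\|\gamma_S\|_1\le2$.

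{\em The instance.} Take the $n$ rows of $X$ with response $0$, and $n$ more items with zero features and response $1$. Let $\anc=0$ and $R=\sqrt\kappa/2$. Then $L=2$ and $m=F(0)=1/2$, so $LR^2/m=\kappa$. At $\beta_S=R\gamma_S/2$, the first $n$ losses are $\frac\kappa{16}\mathbf 1_S(i)$, and $F(\beta_S)\le1$. A local $\epsilon$-coreset must therefore satisfy
\begin{equation}\label{eq-need}
\frac{\kappa|u(S)|}{32n}=\big|(\tilde F-F)(\beta_S)-(\tilde F-F)(0)\big|\le2\epsilon.
\end{equation}
So $|u(S)|\le128C_1\epsilon tB$ for every test set. This contradicts (\ref{eq-test}) if $c_1$ is small enough. Hence the size exceeds $n/4$.
\end{proof}

\begin{remark}
The bound persists if the guarantee is required only at the $k$-sparse points of the ball, for $k=\lceil\kappa\rceil$. Indeed, $\Delta(\beta)=(\tilde F-F)(\beta)-(\tilde F-F)(0)$ is a quadratic form. Sampling vertices $J_a$ of $\B(0,R)$ with mean $\beta_S$ gives $\E\Delta(\hat\beta_k)=(1-\frac1k)\Delta(\beta_S)+\E\Delta(J_1/\sqrt k)$. Both random points are $k$-sparse and have expected risk $O(1)$, so (\ref{eq-need}) holds with a larger constant.
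\end{remark}

\subsection{Gradients}

\begin{theorem}\label{thm-glow}
Let $L,R>0$, $M\ge0$, $0<\sigma\le cLR$ and $d\ge((M+LR)/\sigma)^C$. There is an instance satisfying Assumption~\ref{ass} and $\max_i\|\nabla f_i(\anc)\|_\infty\le M$ for which every $\sigma$-gradient coreset has size
\[
\Omega\Big(\big(M^2+L^2R^2\ln\tfrac{LR}\sigma\big)\ln d/\sigma^2\Big).
\]
\end{theorem}

The construction divides the budget of Lemma~\ref{lem-key} evenly among the scales: the name of each coordinate holds one symbol for each scale. We use the Gilbert--Varshamov bound, by which, for $N\ge16$, there are at least $N^{k/2}2^{-k}\ge N^{k/4}$ words in $[N]^k$ at pairwise Hamming distance at least $k/2$.

\begin{proof}
Rescale so that $L=R=1$, and let $\anc=0$. It suffices to give one instance for each of the two terms.

The first term matters only if $M\ge1$. Let $n=\lfloor c_2M^2\ln d/\sigma^2\rfloor$ and $b=\frac12\ln d$. Use the sign vectors of Lemma~\ref{lem-net}(ii), padded with zeros, as the columns of an $n\times d$ matrix with rows $x_i$. Put $f_i(\beta)=\frac12(\langle x_i,\beta\rangle+M)^2$. If the size is at most $n/2$, some coordinate of the gradient at $0$ has error at least $c_0M\sqrt{b/n}$. This exceeds $\sigma$ for a small constant $c_2$. We now turn to the second term.

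{\em Parameters.} Let $T=\lfloor\frac18\log_2(1/\sigma)\rfloor$ and $N=\lfloor d^{1/(2T)}\rfloor\ge16$. For $1\le j\le T$, put $\rho_j=4^{-(T+j)}$ and $k_j=\rho_j^{-2}$, so that $\sigma^{-1/2}\le k_j\le\sigma^{-1}$. With a small constant $c_3$, let
\[
n=\lfloor c_3T^2\ln N/\sigma^2\rfloor=\Theta\big(\ln(1/\sigma)\ln d/\sigma^2\big).
\]
Let $\mathcal C_j\subseteq[N]^{k_j}$ be a code as above, with positions indexed modulo $k_j$, and put $b_j=\frac18k_j\ln N$. For small $\sigma$ we have $3\ln n\le b_j\le n$, and $|\mathcal C_j|\ge e^{2b_j}$. So we can label the words $y\in\mathcal C_j$ by vectors $\tau^{j,y}\in\{\pm1\}^n$ that include the list of Lemma~\ref{lem-net}(ii) for $b_j$.

{\em A tree of hypotheses.} We write a hypothesis as $(\alpha,\beta)$, where $\alpha\in\R$ and the coordinates of $\beta$ are indexed by $\mathbb Z_{k_T}\times[N]^T$. This uses $1+k_TN^T\le d$ coordinates, and the losses ignore the rest. For $\mathbf y=(y_1,\dots,y_T)\in\prod_j\mathcal C_j$, let
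\[
\beta_{\mathbf y}=\frac1{k_T}\sum_{a\in\mathbb Z_{k_T}}e_{(a,\,y_1(a),\dots,\,y_T(a))},\qquad\text{so that }\|\beta_{\mathbf y}\|_1=1.
\]
Let $\Pi_j$ be the linear map that sends $e_{(a,x_1,\dots,x_T)}$ to $e_{(a\bmod k_j,\,x_j)}$. The vector $\Pi_j\beta_{\mathbf y}$ depends only on $y_j$ and has Euclidean norm $\rho_j$. Different words $y_j$ give vectors at distance at least $\rho_j$. Define the Hilbert seminorms
\[
|\beta|_j^2=\rho_j^{-2}\sum_{l\le j}4^{l-j}\|\Pi_l\beta\|_2^2.
\]
They have three properties:
\begin{enumerate}
\item[(a)] $|\beta|_j\le2\|\beta\|_1/\rho_j$;
\item[(b)] $|\beta|_{j+1}\ge2|\beta|_j$;
\item[(c)] $|\beta_{\mathbf y}-\beta_{\mathbf y'}|_j$ is $0$ if $\mathbf y$ and $\mathbf y'$ share their first $j$ words, and at least $1$ otherwise.
\end{enumerate}

{\em The losses.} Fix a $C^\infty$ function $\chi:[0,\infty)\to[0,1]$ that is $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty)$. Define
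\[
h_{j,i}(\beta)=\sum_{y_1,\dots,y_j}\tau_i^{j,y_j}\,\chi\big(|\beta-\beta_{\mathbf y}|_j\big),
\]
where $\mathbf y$ is any extension of $(y_1,\dots,y_j)$. By (c), the summands are well defined and have disjoint supports. On a Hilbert space, $\chi(\|\cdot\|)$ has first and second derivatives bounded by absolute constants. So by (a), $h_{j,i}$ and its first and second partial derivatives are bounded by $1$, $C/\rho_j$ and $C/\rho_j^2$, respectively. By (b), $|\beta-\beta_{\mathbf y}|_j\le1/3$ implies $|\beta-\beta_{\mathbf y}|_l\le1/6$ for all $l<j$, and then $h_{l,i}$ is constant near $\beta$. Consequently, {\em at every $\beta$, at most one $j$ has $\nabla h_{j,i}(\beta)\ne0$.}

Fix a $C^\infty$ function $\omega$ with $\omega(x)=x$ for $|x|\le1$ and $\omega(x)=0$ for $|x|\ge2$, and put
\[
p_i(\alpha,\beta)=\sum_{j=1}^T\rho_j^2\,\omega(\alpha/\rho_j)\,h_{j,i}(\beta).
\]
All second partial derivatives of $p_i$ are bounded by an absolute constant $C_2$, as we now check.
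\begin{itemize}
\item With two derivatives in $\alpha$, only a scale with $\rho_j\le|\alpha|\le2\rho_j$ contributes. There is at most one, and it contributes $O(1)$.
\item With one derivative in $\alpha$ and one in $\beta$, only the scale with $\nabla h_{j,i}(\beta)\ne0$ contributes, and it contributes $O(1)$.
\item With two derivatives in $\beta$, the total is at most $C\sum_{j:\,\rho_j\ge|\alpha|/2}|\alpha|/\rho_j=O(1)$.
\end{itemize}
Since $p_i$ is bounded, the losses $f_i=C+p_i/C_2$ are non-negative and $1$-smooth. They are constant near the origin, because $|\beta_{\mathbf y}|_j\ge1$.

{\em The error.} At the point $(0,\beta_{\mathbf y})$ we have $\partial_\alpha p_i=\sum_j\rho_j\tau_i^{j,y_j}$. If the size is at most $n/2$, then $u$ is half-empty. For each $j$, choose $y_j$ with $\langle\tau^{j,y_j},u\rangle\ge c_0\sqrt{b_jn}$. Then
\[
\partial_\alpha(\tilde F-F)(0,\beta_{\mathbf y})\ge\frac{c_0}{C_2}\sum_{j=1}^T\rho_j\sqrt{\frac{b_j}n}=\frac{c_0T}{C_2}\sqrt{\frac{\ln N}{8n}},
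\]
which exceeds $\sigma$ if $c_3$ is small enough.
\end{proof}

\subsection{The Euclidean Setting}

The bound of Remark~\ref{rem-euc} is optimal up to its factor $\log(\kappa_2k)$, even under the stronger assumption of~\cite{HHLFD}. The proof adapts the packing construction of~\cite{Fel} and is given in the appendix.

\begin{theorem}\label{thm-euc}
Let $\kappa\ge2$, $0<\epsilon\le c$, $d\ge(\kappa/\epsilon)^C$ and $1\le k\le\sqrt d$. There are non-negative convex losses, $L$-smooth in the Euclidean norm and with $LR^2/m=\kappa$, for which relative error $\epsilon$ on the $k$-sparse points of a Euclidean ball of radius $R$ requires $\Omega(\kappa k\ln d/\epsilon^2)$ items.
\end{theorem}

\section{Sequential Coreset Framework and Applications}

Algorithm~\ref{alg} can replace the construction step in the sequential framework, with a rebuild whenever the iterate has moved by $R$ in the $\ell_1$ norm. Suppose each coreset may keep $s$ items, and $x=s\epsilon^2/\ln d$ is larger than a constant. In the range of Theorem~\ref{thm-low}, the largest radius that can be guaranteed is
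\[
R=\Theta\Big(\sqrt{\frac mL\cdot\frac x{\ln x}}\Big).
\]
So the distance between rebuilds grows almost as $s^{1/2}$, while (\ref{eq-old}) gives $s^{1/4}$. In the examples below, all features lie in $[-1,1]^d$.

\textbf{Lasso and logistic regression.} The squared loss has $L=2$ and the logistic loss has $L=1/4$. Adding the same non-negative penalty to $F$ and $\tilde F$ preserves relative error. So Theorem~\ref{thm-up} covers the $\ell_1$-regularized problems, with no condition on the support of the iterates.

\textbf{Log-linear models.} For multiclass and structured prediction, the loss is $f_i(\beta)=\ln\sum_y e^{\langle x_{i,y},\beta\rangle}-\langle x_{i,y_i},\beta\rangle$. It may involve exponentially many linear predictors. Its Hessian is a covariance matrix of the features, so $L=1$, and our bounds have no explicit dependence on the number of labels.

\section{Conclusions and Future Work}

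We have determined the optimal sizes of local coresets and gradient coresets for smooth losses on high-dimensional $\ell_1$ balls. In both cases, independent sampling is optimal among all weighted subsets. Two questions remain. The losses that force the logarithm in Theorem~\ref{thm-glow} are not convex, and we do not know whether convexity removes it. Our lower bounds also assume that $d$ is polynomially large in the other parameters, and it would be interesting to find the optimal sizes below this range.

\appendix
\section{Proof for Theorem~\ref{thm-euc}}

Let $N=\lfloor d/k\rfloor$, $b=\frac1{16}k\ln N$ and $B=\lfloor c_4b/\epsilon^2\rfloor$, with a small constant $c_4$. Take $\lceil\kappa\rceil$ groups of $B$ items, so that $\kappa B\le n\le2\kappa B$. The hypotheses give $3\ln B\le b\le B$, and Lemma~\ref{lem-net}(ii) supplies at most $e^{2b}$ vectors $\tau\in\{\pm1\}^B$. For each group, each $\tau$ and each sign $\varsigma$, let the items $i$ of the group with $\tau_i=\varsigma$ form a test set.

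There are at most $2\lceil\kappa\rceil N^{k/8}\le N^{k/4}$ test sets. Assign to them distinct words $y_S\in[N]^k$ of a code with distance at least $k/2$. The vectors $z_S=k^{-1/2}\sum_{a\le k}e_{(a,y_S(a))}$ are $k$-sparse unit vectors with pairwise inner products at most $1/2$. Let $\anc=0$ and $R=\sqrt\kappa$, and define
\[
P_i=\{\beta:\langle z_S,\beta\rangle\le R/2\text{ for all test sets }S\ni i\},\qquad f_i(\beta)=1+\tfrac12\,\mathrm{dist}_2(\beta,P_i)^2.
\]
These losses are convex and $1$-smooth in the Euclidean norm, and $m=F(0)=1$. If $i\notin S$, then $Rz_S\in P_i$. If $i\in S$, the point of $P_i$ nearest to $Rz_S$ is $Rz_S/2$. Hence $f_i(Rz_S)=1+\frac\kappa8\mathbf 1_S(i)$.

Comparing the errors at $Rz_S$ and at $0$ gives $\kappa|u(S)|/(8n)\le3\epsilon$, so $|u(S)|\le48\epsilon B$ for every test set. If the size is at most $n/2$, then $u$ is half-empty on some group, and some test set has $|u(S)|\ge\frac12c_0\sqrt{bB}$. For small $c_4$ this is a contradiction. So the size exceeds $n/2=\Omega(\kappa k\ln d/\epsilon^2)$. \qed

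\end{document}
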